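# On stabilization of two-qubit systems with one quantum channel and one control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-qubit system whose parity is monitored through a single channel of efficiency $0<\eta<1$, the free Hamiltonian being a multiple of the parity. For any family of control Hamiltonians, we give a necessary and sufficient algebraic condition for a Bell state to be almost surely asymptotically stabilizable by bounded feedback, memory being allowed. One control can suffice, although generic families of at most four do not. When one control suffices, the best almost sure decay of the squared Bures distance from a full-rank initial state is of order $1/t$. In the absence of a free Hamiltonian we determine the optimal constant. An example shows that the obstruction to convergence can disappear at $\eta=1$.

## 1 Introduction

A continuous parity measurement is one of the simplest ways to entangle two qubits. It cannot select a Bell state by itself, since each parity is shared by two of them. Feedback must therefore remove an error to which the detector is blind.

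Stabilizing feedback laws for Bell states go back to [2, 3]. Liang, Amini and Mason [1] obtain exponential stabilization with two channels and one control, and asymptotic stabilization with one channel and two controls. Their treatment of GHZ states under $z$-type measurements also assumes at least two controls [4]. The general feedback design of [5] requires a nondegenerate measurement operator, and the exponential results in [6, 7] target a whole measurement eigenspace; see the review [8]. Known limitations concern targets disturbed by the measurement or the environment [9, 10, 11], or the speed of purification [12].

We ask what can be achieved with *one channel and one control*. For efficiency $0<\eta<1$ and a free Hamiltonian proportional to the parity, as in [1], we prove the following.

- With any number of controls, stabilization by bounded feedback is possible exactly when the system is irreducible and some combination of the control Hamiltonians keeps the target in its parity sector but moves the other Bell state of that parity out of it (Theorem 4.7). Without such a combination, convergence from a full-rank state has probability zero under every bounded control (Theorem 4.2).
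- One control can meet this criterion, but the optimal decay of the squared Bures distance from a full-rank state is then of order $1/t$. When the free Hamiltonian vanishes, the optimal constant is explicit and proportional to $1/(1+\eta)$ (Theorem 5.2). The lower bound also holds for unbounded controls.

To our knowledge, both the criterion and the rate are new. Our stabilizing feedback is a switching law with memory, whereas the laws in [1] are continuous functions of the state.

Several ingredients have precedents. The largest eigenvalue of the state is used to study feedback in [13]. Waiting for the integrated record to reach a level comes from measurement reversal [14]. Bellman arguments for purification appear in [15], and oscillating inputs are classical in time-varying stabilization [16]. Restarting after a failed attempt follows [2].

Sections 2 and 3 contain the model and the tools. Section 4 proves the criterion and Section 5 the optimal rate. Examples are given in Section 6.

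*Notations:* We write $\mathbb 1$ for the identity and $\sigma_x,\sigma_y,\sigma_z$ for the Pauli matrices. For vectors and matrices, $\langle a,b\rangle=\mathrm{Tr}(a^*b)$ and $|a|^2=\langle a,a\rangle$. In stochastic equations, $\mathcal O(f)$ stands for $a_t\,dt+a'_t\,dW_t$, where $a,a'$ are adapted and $|a|+|a'|\le Cf$ for a deterministic $C$.

## 2 System description

Let $\mathcal S$ be the set of density matrices on $\mathbb C^4$ and let $L_z=\sigma_z\otimes\sigma_z$. We consider
$$
d\rho=-i[\omega L_z+H(u_t),\rho]\,dt+M(L_z\rho L_z-\rho)\,dt+\sqrt{\eta M}\,\big(L_z\rho+\rho L_z-2\mathrm{Tr}(L_z\rho)\rho\big)\,dW. \tag{1}
$$
Here $M>0$, $\omega\in\mathbb R$, and $H(u)=\sum_{j=1}^m u_jH_j$ with Hermitian $H_j$. **We assume $0<\eta<1$ everywhere except in Proposition 6.1.**

A *control* is a progressively measurable process with locally bounded paths, on any filtered space on which $W$ is a Wiener process. It is *bounded* if it has a deterministic bound. A *feedback* is a control determined by $\rho_0$ and the past measurement record.

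The Bell vectors are $\Psi_\pm=(|00\rangle\pm|11\rangle)/\sqrt2$ and $\Phi_\pm=(|01\rangle\pm|10\rangle)/\sqrt2$. Fix one of them, $\xi$, and let $\bar\rho=\xi\xi^*$ be the target. Let $\zeta$ be the other Bell vector of the same parity. Denote by $P$ the orthogonal projector onto $K=\mathrm{span}(\xi,\zeta)$, and set
$$
Q=\mathbb 1-P,\qquad q_t=\mathrm{Tr}(Q\rho_t),\qquad X_t=\langle\xi,\rho_t\xi\rangle .
$$
Our criterion consists of two conditions.

**(C1)** Some real linear combination $H$ of $H_1,\dots,H_m$ satisfies $QH\xi=0$ and $QH\zeta\ne0$.

**(C2)** The only subspaces invariant under all of $L_z,H_1,\dots,H_m$ are $\{0\}$ and $\mathbb C^4$.

For $H$ as in (C1), we put
$$
\alpha=|\langle\zeta,H\xi\rangle|,\qquad \beta=|QH\zeta|.
$$

Theorems are stated in the time unit of (1). In lemmas and proofs we use $4Mt$ as time and rescale $u$ accordingly. Since $L_z=\pm(\mathbb 1-2Q)$, a possible change of sign of $W$ gives
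$$
\begin{aligned}
d\rho&=\mathcal L_u(\rho)\,dt+\sqrt\eta\,G(\rho)\,dW,\\
\mathcal L_u(\rho)&=-i[H(u),\rho]+Q\rho Q-\Gamma Q\rho-\bar\Gamma\rho Q,\\
G(\rho)&=Q\rho+\rho Q-2q\rho,
\end{aligned}\tag{2}
$$
where $\Gamma=\frac12+i\nu$ and $|\nu|=|\omega|/(2M)$.

## 3 Preliminary stochastic tools

**Stochastic stability.** The Bures distance to the target satisfies $d_B^2(\rho,\bar\rho)=2-2\sqrt X$. Thus $d_B^2\ge1-X$, and $d_B^2\sim1-X$ near $\bar\rho$. As in [1], the target is *almost surely asymptotically stable* if $\rho_t\to\bar\rho$ a.s. for every $\rho_0\in\mathcal S$ and, for every $r>0$,
$$
\mathbb P\big(\sup\nolimits_t d_B(\rho_t,\bar\rho)<r\big)\to1\quad\text{as }\rho_0\to\bar\rho .
$$

**The linear filter.** Define the record by $dY=dW+2\sqrt\eta\,q\,dt$, $Y_0=0$, and set
$$
N_t=\exp\Big(2\sqrt\eta\int_0^tq\,dW+2\eta\int_0^tq^2\,ds\Big),\qquad \Sigma_t=N_t\rho_t .
$$
By Itô's formula,
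$$
d\Sigma=\mathcal L_u(\Sigma)\,dt+\sqrt\eta\,(Q\Sigma+\Sigma Q)\,dY. \tag{3}
$$
Conversely, given a bounded feedback, solve (3) under the measure $\mathbb P^0$ for which $Y$ is a Wiener process. Then $\mathrm{Tr}\,\Sigma_t$ is a positive martingale. By Girsanov's theorem, $\Sigma/\mathrm{Tr}\,\Sigma$ solves (2) under the measure given by
$$
d\mathbb P=\mathrm{Tr}\,\Sigma_t\;d\mathbb P^0\quad\text{on }\mathcal F_t. \tag{4}
$$
This standard construction [17] defines our closed loops.

Let $Z$ be the invertible solution of
$$
dZ=-iH(u)Z\,dt+QZ\,(-\Gamma\,dt+\sqrt\eta\,dY),\qquad Z_0=\mathbb 1. \tag{5}
$$
The process $Z^{-1}\Sigma (Z^*)^{-1}$ has derivative $(1-\eta)Z^{-1}Q\Sigma Q(Z^*)^{-1}\ge0$. Hence
$$
\Sigma_t\ge (Z_tZ_s^{-1})\,\Sigma_s\,(Z_tZ_s^{-1})^*\qquad(t\ge s). \tag{6}
$$
In particular, positive definite states remain positive definite.

A plane transported by (5) can be described locally as the graph of a map $z:K\to K^\perp$. Write $H_{PQ}=PH(u)Q$, and similarly for the other blocks, and put $h(u)=-iH_{QP}$. The graph obeys the Riccati equation
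$$
\begin{aligned}
dz&=R_u(z)\,dt+z\,(-\Gamma\,dt+\sqrt\eta\,dY),\\
R_u(z)&=h(u)-i(H_{QQ}z-zH_{PP})+izH_{PQ}z .
\end{aligned}\tag{7}
$$
Both of our negative results rest on the next lemma.

**Lemma 3.1.** *Let $\rho_0>0$, let $u$ be any control, and let $z$ solve (7) from an $\mathcal F_s$-measurable value at time $s$. Almost surely on the event where $|z_t|<1$ for all $t\ge s$ and $\int_s^\infty(q^2+|z|^4)\,dt<\infty$, there is a random $c>0$ such that*
$$
1-X_t\ge c\,\exp\Big(-(1-\eta)\int_s^t|z|^2\,dr\Big)\qquad(t\ge s).
$$

*Proof.* Define $a_t:K\to K$ by $\dot a=-i(H_{PP}+H_{PQ}z)a$, $a_s=\mathbb 1$. Then $V=a+za:K\to\mathbb C^4$ solves the equation in (5). By (6), $\Sigma_t\ge c_1V_tV_t^*$ for some random $c_1>0$. If $\lambda_1\ge\lambda_2$ are the two largest eigenvalues of $\rho_t$, it follows that
$$
1-X_t\ge\lambda_1\lambda_2\ge c_1^2N_t^{-2}\det(V_t^*V_t).
$$
The matrix $B=(V^*V)^{-1}V^*QV$ is similar to $(\mathbb 1+z^*z)^{-1}z^*z$, and
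$$
d\log\det(V^*V)=-\big((1-\eta)\mathrm{Tr}B+2\eta\,\mathrm{Tr}B^2\big)dt+2\sqrt\eta\,\mathrm{Tr}B\,dY .
$$
We have $\mathrm{Tr}B=|z|^2+O(|z|^4)$ and $\mathrm{Tr}B^2=O(|z|^4)$. A continuous local martingale converges on the event where its bracket is finite. Hence, on the stated event, both $\log N_t$ and $\log\det(V_t^*V_t)+(1-\eta)\int_s^t|z|^2dr$ converge. ∎

**Lemma 3.2.** *Let $2\le p<1+1/\eta$. There are $\varepsilon_p,C_p>0$ with the following property. Suppose that $w_s=0$ and that, up to a stopping time $\tau\ge s$,*
$$
dw=(S_tw-\Gamma w+a_t)\,dt+(\sqrt\eta\,w+a_t')\,dW,\qquad |a|+|a'|\le\varepsilon_p|w|+f,
$$
*where $S_t$ is skew-adjoint. Then, for every $r>0$,*
$$
r^p\,\mathbb P\big(|w|\text{ reaches }r\text{ by time }\tau\big)+\mathbb E\int_s^\tau|w|^p\,dt\le C_p\,\mathbb E\int_s^\tau f^p\,dt .
$$

*Proof.* The drift of $|w|^p$ is at most
$$
-\tfrac p2|w|^p+p|w|^{p-1}|a|+\tfrac{p(p-1)}2|w|^{p-2}\big(\sqrt\eta\,|w|+|a'|\big)^2 .
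$$
Since $(p-1)\eta<1$, Young's inequality bounds this by $-c|w|^p+Cf^p$, with $c>0$, when $\varepsilon_p$ is small. Localization and optional stopping give both estimates. ∎

## 4 System with an arbitrary number of controls

### 4.1 An obstruction to convergence

To distinguish $\zeta$ from $\xi$, the controller must expose $\zeta$ to the opposite parity for an infinite effective time. We first show that an imperfect detector tolerates only a finite exposure of the dominant component of the state.

For $\rho$ near $\bar\rho$, the largest eigenvalue $\lambda_1$ is simple. Let $\psi$ be a unit eigenvector for it, and put $\Pi=\psi\psi^*$ and $\theta=|Q\psi|$. Both $\lambda_1$ and $\Pi$ are smooth functions of $\rho$.

**Lemma 4.1.** *In a sufficiently small neighborhood $\mathcal U$ of $\bar\rho$,*
$$
d\Pi=-i[H(u),\Pi]\,dt+\mathcal O(\theta). \tag{8}
$$
*Moreover, almost surely on $\{\rho_t\to\bar\rho\}$, the function $\theta_t^2+q_t^2$ is integrable at infinity.*

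*Proof.* The map $\rho\mapsto\Pi$ commutes with unitary conjugation, which gives the first term of (8). If a Hermitian $B$ commutes with $\Pi(\rho)$, then $\Pi(\rho+tB)$ is constant for small $t$, so $D\Pi(B)=D^2\Pi(B,B)=0$. The vectors $\mathcal L_0(\rho)\psi$ and $G(\rho)\psi$ are multiples of $\psi$ up to $O(\theta)$. Thus $\mathcal L_0(\rho)$ and $G(\rho)$ are within $O(\theta)$ of matrices commuting with $\Pi$, and Itô's formula gives (8).

Let $\lambda_j$ be the eigenvalues of $\rho$ and $Q_{jk}$ the entries of $Q$ in an orthonormal eigenbasis. Second-order perturbation of a simple eigenvalue yields
$$
d\lambda_1=\sum_{j>1}|Q_{j1}|^2\Big(\eta\frac{(\lambda_1+\lambda_j)^2}{\lambda_1-\lambda_j}-(\lambda_1-\lambda_j)\Big)dt+2\sqrt\eta\,\lambda_1(\theta^2-q)\,dW .
$$
As $\sum_{j>1}|Q_{j1}|^2=\theta^2-\theta^4$, the drift is at most $-(1-\eta)\theta^2/2$ on $\mathcal U$, if $\mathcal U$ is small.

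Start at an integer time and stop on leaving $\mathcal U$. Then $\lambda_1$ is a bounded supermartingale, so its compensator and the bracket of its martingale part are a.s. finite. On trajectories that never leave, $\theta^2$ and $(\theta^2-q)^2$ are therefore integrable, and so is $q^2$. Taking the union over starting times finishes the proof. ∎

**Theorem 4.2.** *Let $0<\eta<1$ and suppose that (C1) fails. For every bounded control and every $\rho_0>0$, the solution of (1) satisfies $\mathbb P(\rho_t\to\bar\rho)=0$.*

*Proof.* Consider the real vector space $\mathcal H=\{h(u):u\in\mathbb R^m\}$. Failure of (C1) means that $h\mapsto h\xi$ is injective on $\mathcal H$. For $\Pi$ near $\bar\rho$, the map $h\mapsto h\Pi\xi$ is still injective. It has a real-linear left inverse $J(\Pi):K^\perp\to\mathcal H$ depending smoothly on $\Pi$.

Set $k=J(\Pi)Q\Pi\xi$, so that $k=O(\theta)$. Since $u$ is bounded and $|Q\Pi|=\theta$, equation (8) gives
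$$
d(Q\Pi\xi)=h(u)\Pi\xi\,dt+\mathcal O(\theta),\qquad\text{hence}\qquad dk=h(u)\,dt+\mathcal O(\theta).
$$
Start (7) at a time $s$ from $z_s=k_s$, and let $w=z-k$. The terms $h(u)\,dt$ cancel. While $\rho\in\mathcal U$ and $|w|\le1$,
$$
dw=-i(H_{QQ}w-wH_{PP})\,dt+w\,(-\Gamma\,dt+\sqrt\eta\,dW)+\mathcal O\big((|w|+q)|w|+\theta\big).
$$
The first operator on the right is skew-adjoint. Choose $r>0$ and shrink $\mathcal U$ so that, while $|w|\le r$, we have $|z|<1$ and Lemma 3.2 applies with $p=2$ and $f=C\theta$.

Let $\tau$ be the first time $t\geq s$ at which $\rho_t\notin\mathcal U$, or $\int_s^t\theta^2=\delta$, or $|w_t|=r$. By Lemma 3.2, the third alternative has probability at most $C\delta/r^2$, and $\int_s^\tau|w|^2dt<\infty$ a.s.

Suppose that convergence has probability $\pi_0>0$. Take $\delta$ with $C\delta/r^2<\pi_0/2$. By Lemma 4.1, for large $s$ the event
$$
\Big\{\rho_t\to\bar\rho,\quad \rho_t\in\mathcal U\ \text{for all }t\ge s,\quad \int_s^\infty\theta^2dt<\delta\Big\}
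$$
has probability greater than $\pi_0/2$. With positive probability, then, $\rho_t\to\bar\rho$, $\tau=\infty$ and $\int_s^\infty(q^2+|z|^2)\,dt<\infty$. On this event Lemma 3.1 bounds $1-X_t$ away from zero, a contradiction. ∎

### 4.2 Asymptotic stabilization by switching feedback

Let $H$ satisfy (C1). We apply the Hamiltonian $u_tH$ with a scalar $u_t\in\{0,\pm1\}$. Replacing $H$ by a small multiple makes the control as small as desired and does not change $\alpha/\beta$. Set
$$
\phi_t=\int_0^tu\,ds,\qquad Q_\phi=e^{i\phi H}Qe^{-i\phi H},\qquad \tilde Z=e^{i\phi H}Z,\qquad \tilde\Sigma=e^{i\phi H}\Sigma e^{-i\phi H}.
$$
Then
$$
d\tilde Z=Q_\phi\tilde Z\,(-\Gamma\,dt+\sqrt\eta\,dY). \tag{9}
$$
By (C1), $|Q_\phi\zeta|$ is of order $|\phi|$, whereas $|Q_\phi\xi|=O(\phi^2)$. The design exploits this difference.

In the next two lemmas the control is a fixed functional of $Y$, and we work under $\mathbb P^0$. Equation (3) is then linear in its initial value. We write $\Sigma^v$ for the solution starting at $vv^*$. At every finite stopping time $\tau$ we have $\mathbb E^0\mathrm{Tr}\,\Sigma_\tau\le\mathrm{Tr}\,\Sigma_0$.

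**Lemma 4.3.** *Let $|v|=1$, let $\tau$ be a finite stopping time, and put $I=\mathbb E^0\int_0^\tau|Q_\phi v|^2dt$. Then*
$$
\mathbb E^0\int_0^\infty|Q_\phi\tilde Zv|^2dt\le\frac1{1-\eta},\qquad
\mathbb E^0\langle v,\tilde\Sigma^v_\tau v\rangle\ge1-\frac{4|\Gamma|^2}{1-\eta}\,I .
$$

*Proof.* First let $\tau$ be bounded. Put $I'=\mathbb E^0\int_0^\tau|Q_\phi\tilde Zv|^2dt$ and $D=1-\mathrm{Re}\,\mathbb E^0\langle v,\tilde Z_\tau v\rangle$. From (9),
$$
(1-\eta)I'=1-\mathbb E^0|\tilde Z_\tau v|^2\le\min(1,2D),\qquad D\le|\Gamma|\sqrt{II'} .
$$
This proves the first claim and gives $D\le2|\Gamma|^2I/(1-\eta)$. The latter bound extends to finite $\tau$, because $\tilde Z_{\tau\wedge t}v$ is bounded in $L^2$. Finally, (6) gives
$$
\mathbb E^0\langle v,\tilde\Sigma_\tau^vv\rangle\ge\mathbb E^0|\langle v,\tilde Z_\tau v\rangle|^2\ge1-2D. \qquad∎
$$

Fix $\Delta,\delta\in(0,1)$. A *block of amplitude $A$* consists of the following operations.

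- *Pulses*, during which $|u|=1$, carry $\phi$ through the values $0,A,-A,A,\dots,\pm A,0$.
- Each pulse but the last is followed by a *wait*: $u=0$ until $\frac{1+\eta}2t-\sqrt\eta\,Y_t$ has increased by $\Delta$. The number of waits is $n=\lceil(1+\eta)\delta/(2\Delta A^2)\rceil$.
- The last pulse is followed by a *pause*: $u=0$ until $2\eta t-2\sqrt\eta\,Y_t$ has increased by $4\log(1/A)$.

By (3), $P\Sigma P$ is constant when $u=0$. A wait of length $t$ multiplies $Q\Sigma P$ by $e^{-\Delta-i\nu t}$, and the pause multiplies $Q\Sigma Q$ by $A^4$.

Under $\mathbb P^0$, the waits are independent first-passage times of a Brownian motion with drift. They have mean $2\Delta/(1+\eta)$ and finite variance. The pulses take total time $O(1/A)$, and the pause has mean and variance $O(\log(1/A))$. Thus the length $T$ of the block satisfies
$$
\mathbb E^0T=\delta A^{-2}+O(A^{-1}),\qquad \mathrm{Var}^0\,T=O(A^{-2}). \tag{10}
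$$
Write $\mathcal E(\Sigma)=\mathrm{Tr}\big((\mathbb 1-\bar\rho)\Sigma\big)$.

**Lemma 4.4.** *Let $0<\kappa<(1+\eta)\beta^2$. One can choose $\Delta$, then an arbitrarily small $\delta$, and then $C$, so that the following holds for all small $A$. For every $\Sigma_0\ge0$ and every stopping time $\tau\le T$,*
$$
\mathbb E^0\mathcal E(\tilde\Sigma_\tau)\le2\mathcal E(\Sigma_0)+CA^3\,\mathrm{Tr}\,\Sigma_0, \tag{11}
$$
$$
\mathbb E^0\mathrm{Tr}(Q\Sigma_T)\le A^4\,\mathrm{Tr}\,\Sigma_0, \tag{12}
$$
$$
\mathbb E^0\langle\zeta,\Sigma_T\zeta\rangle\le(1-\kappa\delta)\langle\zeta,\Sigma_0\zeta\rangle+C\,\mathrm{Tr}(Q\Sigma_0)+CA^3\,\mathrm{Tr}\,\Sigma_0. \tag{13}
$$

*Proof.* The pause gives (12). By linearity, it suffices to prove the other two bounds for $\Sigma_0=vv^*$. We take $A\le\delta$. Implied constants may depend on $\Delta$, but not on $\delta$ or $A$.

*Step 1: the target is almost undisturbed.* The map $v\mapsto\|v\|_\tau=(\mathbb E^0\mathcal E(\tilde\Sigma^v_\tau))^{1/2}$ is a seminorm bounded by $|v|$. Let $\xi_A$ be the normalization of $\xi+\frac{A^2}2QH^2\xi$. For $|\phi|\le A$, condition (C1) gives
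$$
Qe^{-i\phi H}\xi_A=\tfrac12(A^2-\phi^2)\,QH^2\xi+O(A^3).
$$
So $|Q_\phi\xi_A|^2$ is $O(A^6)$ during waits and $O(A^4)$ otherwise. Its expected integral over the block is $O(A^3)$. By Lemma 4.3,
$$
\mathbb E^0\mathrm{Tr}\big((\mathbb 1-\xi_A\xi_A^*)\tilde\Sigma_\tau^{\xi_A}\big)=O(A^3).
$$
Since $\xi_A=\xi+O(A^2)$, the triangle inequality gives $\|\xi\|_\tau=O(A^{3/2})$. Decomposing $v$ along $\xi$ and $\xi^\perp$ proves (11).

*Step 2: the population of $\zeta$ decreases.* At a given time after the start of a given pulse, let $\bar\Sigma$ denote the expectation of $\Sigma^\zeta$. Lemma 4.3 with $v=\zeta$ and $I=O(\delta)$ shows that $\bar\Sigma=\zeta\zeta^*+O(\sqrt\delta)$.

Put $h=-iQHP$, so that $h=h\zeta\zeta^*$ and $|h|=\beta$, and let $x=\langle h,Q\bar\Sigma P\rangle/\beta^2$. During a pulse, $\bar\Sigma$ follows the drift of (3). Hence
$$
\dot x=u+O(\sqrt\delta),\qquad \frac d{dt}\mathrm{Tr}(P\bar\Sigma)=-2\beta^2u\,\mathrm{Re}\,x .
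$$
By the strong Markov property of $Y$, a wait multiplies $x$ by a fixed number $\mu$ with $|\mu|\le e^{-\Delta}$.

Let $y_j$ be the value of $ux$ at the start of the pulse that follows the $j$-th wait. Then $y_1=O(A)$ and $y_{j+1}=-\mu(y_j+2A)+O(A\sqrt\delta)$. Therefore
$$
y_j+A=A\,\frac{1-\mu}{1+\mu}+O\big(Ae^{-j\Delta}+A\sqrt\delta\big).
$$
For $j<n$, this pulse lowers $\mathrm{Tr}(P\bar\Sigma)$ by $4\beta^2A\,\mathrm{Re}(y_j+A)+O(A^2\sqrt\delta)$. The first and last pulses change it by $O(A^2)$. Moreover,
$$
\mathrm{Re}\,\frac{1-\mu}{1+\mu}\ge\frac{1-|\mu|}{1+|\mu|}\ge\tanh\frac\Delta2 .
$$
Summing over the pulses, we obtain
$$
\mathbb E^0\mathrm{Tr}(P\Sigma_T^\zeta)\le1-\delta(1+\eta)\beta^2\,\frac{\tanh(\Delta/2)}{\Delta/2}+O(\delta^{3/2}+A^2).
$$
Choosing $\Delta$ and then $\delta$ small makes this at most $1-\kappa'\delta$ for some $\kappa'>\kappa$.

The seminorm $v\mapsto(\mathbb E^0\langle\zeta,\Sigma_T^v\zeta\rangle)^{1/2}$ is bounded by $\|v\|_T$. By the two steps, it is at most
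$$
\sqrt{1-\kappa'\delta}\,|\langle\zeta,v\rangle|+|Qv|+O(A^{3/2})|v| .
$$
Squaring and using Young's inequality gives (13). ∎

Fix $0<\kappa_0<\kappa<(1+\eta)\beta^2$. Choose $\Delta,\delta$ as in Lemma 4.4, with $\kappa\delta<1$ and $(1+\delta)(1+\kappa\delta)\le\kappa/\kappa_0$. The *probe* of amplitude $A_0$ runs successive blocks of amplitudes
$$
A_k=A_0(1+\kappa\delta)^{-k/2},\qquad k\ge0 .
$$
Set $a(t)=\min\{A_0,(\kappa_0t)^{-1/2}\}$. We now return to the physical measure $\mathbb P$.

**Lemma 4.5.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all sufficiently small $A_0$ and all $\rho_0\in\mathcal S$, the probe satisfies*
$$
\mathbb P\Big(\sqrt{1-X_t}\le(\alpha+C_\varepsilon\sqrt\gamma)\,a(t)\ \text{ for all }t\ge0\Big)\ge X_0-2\varepsilon,\qquad \gamma=\frac{1-X_0}{A_0^2}+A_0 .
$$

*Proof.* We may assume $X_0\ge2\varepsilon$. Let $T_k$ be the starting time of block $k$. We exhibit three events, each of $\mathbb P^0$-probability at least $1-\varepsilon/3$.

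*Duration.* By (10) and Chebyshev's inequality, with probability $1-O(A_0^2)$ every block $k$ lasts at most $(1+\delta)\delta A_k^{-2}$. Summing gives $T_{k+1}\le1/(\kappa_0A_k^2)$. Hence $A_k\le a(t)$ throughout block $k$.

*Error.* Put $p_k=\mathbb E^0\langle\zeta,\Sigma_{T_k}\zeta\rangle$ and $p'_k=\mathbb E^0\mathrm{Tr}(Q\Sigma_{T_k})$. By (12) and (13), $p'_{k+1}\le A_k^4$ and
$$
\frac{p_{k+1}}{A_{k+1}^2}\le(1-\kappa^2\delta^2)\frac{p_k}{A_k^2}+C\Big(\frac{p_k'}{A_k^2}+A_k\Big).
$$
It follows that $\sum_k(p_k+p'_k)/A_k^2\le C\gamma$. In block $k$, apply (11) at the first time when $\mathcal E(\tilde\Sigma)\ge\lambda A_k^2$, or at the end of the block if there is no such time. The probability that such a time occurs in some block is at most $C\gamma/\lambda$. We take $\lambda=3C\gamma/\varepsilon$.

*Normalization.* Let $v=\rho_0\xi/\sqrt{X_0}$. Then $vv^*\le\rho_0$ and $\langle\xi,v\rangle=\sqrt{X_0}$. By (9),
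$$
d\langle\xi,\tilde Zv\rangle=\langle Q_\phi\xi,Q_\phi\tilde Zv\rangle\,(-\Gamma\,dt+\sqrt\eta\,dY).
$$
We have $|Q_\phi\xi|=O(A_0^2)$ and $\mathbb E^0\int_0^\infty|Q_\phi\xi|^2dt=O(A_0^2)$. The first bound of Lemma 4.3, with the Cauchy–Schwarz and Doob inequalities, gives
$$
\mathbb E^0\sup_t\big|\langle\xi,\tilde Z_tv\rangle-\sqrt{X_0}\big|=O(A_0).
$$
By (6), for small $A_0$ we have $\inf_t\mathrm{Tr}\,\Sigma_t\ge X_0-\varepsilon$ with the required probability.

The operator norm of $[H,\bar\rho]$ is $\alpha$, so that of $e^{-i\phi H}\bar\rho e^{i\phi H}-\bar\rho$ is at most $\alpha|\phi|$. On the intersection of the three events, during block $k$,
$$
\sqrt{1-X_t}\le\alpha|\phi_t|+\sqrt{\mathcal E(\tilde\Sigma_t)/\mathrm{Tr}\,\Sigma_t}\le\big(\alpha+\sqrt{\lambda/\varepsilon}\,\big)A_k .
$$
This implies the claimed bound. By (4), that bound holds on any fixed finite time interval with $\mathbb P$-probability at least $(X_0-\varepsilon)(1-\varepsilon)\ge X_0-2\varepsilon$. Let the interval increase to $[0,\infty)$. ∎

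The next lemma uses an invariant-subspace argument of the kind found in [4, Lemma 9].

**Lemma 4.6.** *Assume (C2) and fix a positive bound on the controls. There are $x_0>0$ and finitely many deterministic controls of finite duration such that, from every initial state, one of them ends with $\mathbb EX\ge x_0$.*

*Proof.* Fix an initial state. Consider the mean states reachable from it by piecewise constant controls within the bound. Let $\mathcal V$ be the span of their ranges and $E$ the projector onto $\mathcal V^\perp$.

For every reachable $\rho$ and every allowed $u$, we have $E\rho=0$ and, by differentiation, $E\mathcal L_u(\rho)=0$. Multiplying on the right by $E$ gives $EQ\rho QE=0$, so $EQ\rho=0$. It then follows that $EH(u)\rho=0$. Thus $\mathcal V$ is invariant under $Q$ and all $H_j$, and (C2) forces $\mathcal V=\mathbb C^4$.

Some control therefore gives $\mathbb EX>0$. Continuity in the initial state and compactness of $\mathcal S$ conclude the proof. ∎

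**Theorem 4.7.** *Let $0<\eta<1$. A bounded feedback, possibly with memory, can make $\bar\rho$ almost surely asymptotically stable for (1) if and only if (C1) and (C2) hold.*

*In that case, let $H$ satisfy (C1) and let $c>\alpha^2/(4M(1+\eta)\beta^2)$. The feedback can be chosen within any prescribed positive bound and such that, for every $\rho_0\in\mathcal S$,*
$$
\limsup_{t\to\infty}\ t\,d_B^2(\rho_t,\bar\rho)\le c\quad\text{a.s.}
$$

*Proof.* Condition (C1) is necessary by Theorem 4.2. Suppose that (C1) holds and (C2) fails. Then some orthogonal projector $E\ne0,\mathbb 1$ commutes with $Q$ and all $H_j$. It preserves $\{v\in K:Hv\in K\}=\mathbb C\xi$. Replacing $E$ by $\mathbb 1-E$ if needed, we have $E\xi=0$. The process $\mathrm{Tr}(E\rho_t)$ is a bounded martingale, so it cannot tend to zero a.s. when $\rho_0>0$.

Conversely, assume both conditions. Choose $\kappa_0<(1+\eta)\beta^2$ and $\alpha'>\alpha$ with $\alpha'^2/\kappa_0\le4Mc$. The feedback alternates between two modes.

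An *attempt*, started at fidelity $X_0<1$, runs the probe with $A_0=(1-X_0)^{1/3}$. It is abandoned when $\sqrt{1-X_t}$ reaches $\alpha'a(t)$, time being counted from its start. If $X_0=1$, we set $u=0$ forever. Here $\gamma=2A_0$, so by Lemma 4.5 the probability of never abandoning tends to one as $X_0\to1$. Fix a small $\varepsilon_1>0$ such that this probability is at least $1/2$ whenever $1-X_0\le\varepsilon_1$.

A *recovery round* first applies a control from Lemma 4.6. It then runs the probe for a fixed time, with a fixed amplitude for which Lemma 4.5 holds with $\varepsilon=x_0/4$. If that time is long enough, the round ends with $1-X\le\varepsilon_1$ with probability at least $x_0/2$, whatever its initial state.

The feedback begins with an attempt if $1-X_0\le\varepsilon_1$. Otherwise, and after each abandoned attempt, it performs recovery rounds until one ends with $1-X\le\varepsilon_1$, and then makes a new attempt. The probability bounds above hold conditionally on the past. Hence every recovery ends a.s., and a.s. some attempt is never abandoned.

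That attempt gives convergence and the stated rate. During a successful first attempt, $\sqrt{1-X_t}\le\alpha'(1-X_0)^{1/3}$ for all $t$, which gives stability in probability. ∎

## 5 System with one control

Let $m=1$ and $H=H_1$. Conditions (C1) and (C2) then amount to
$$
H\xi\in K\qquad\text{and}\qquad \mathrm{span}(\xi,H\xi,H^2\xi,H^3\xi)=\mathbb C^4. \tag{14}
$$
Indeed, under (C1) and (C2) we have $\alpha>0$, so this $H$-invariant span contains $K$. It is therefore invariant under $Q$ and equals $\mathbb C^4$. Conversely, (14) prevents $K$ from being $H$-invariant, which gives (C1). A projector that commutes with $H$ and annihilates $\xi$ must then vanish, which gives (C2) by the argument in the proof of Theorem 4.7.

The factor $1+\eta$ in the optimal constant comes from the following Bellman inequality.

**Lemma 5.1.** *The function $g(y)=|y|-\log(1+|y|)$ is of class $\mathcal C^2$. For $y\in\mathbb R$ and $|s|\le1$,*
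$$
(s-g'(y))(y+s)+\eta\,g''(y)(y+s)^2\le1+\eta .
$$

*Proof.* We have $g'(y)=y/(1+|y|)$ and $g''(y)=(1+|y|)^{-2}$, so the second term is at most $\eta$. By symmetry, assume $y\ge0$. The first term is convex in $s$. It equals $1$ at $s=1$ and $1-2y^2/(1+y)$ at $s=-1$. ∎

**Theorem 5.2.** *Let $0<\eta<1$ and $m=1$, and assume (14). Set*
$$
\Lambda=1+\eta+\frac{2\,\omega^2\sqrt{M^2+\omega^2}}{(1-\eta)^2M^3}.
$$
*For every control, bounded or not, and every $\rho_0>0$, the solution of (1) satisfies*
$$
\limsup_{t\to\infty}\ t\,d_B^2(\rho_t,\bar\rho)\ge\frac{\alpha^2}{4M\Lambda\beta^2}\quad\text{a.s.}
$$
*Together with Theorem 4.7, this shows that $1/t$ is the optimal order for every $\omega$. For $\omega=0$, the infimum of the achievable constants is*
$$
\frac{\alpha^2}{4M(1+\eta)\beta^2}.
$$

*Proof.* We work in the time unit of (2). Suppose the bound fails. Then there are $c<\alpha^2/(\Lambda\beta^2)$ and a large $t_1$ such that
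$$
E_0=\{1-X_t<c/t\ \text{ for all }t\ge t_1\}
$$
has positive probability. All processes below are stopped when this inequality first fails. Choose $a>0$ with $c/\alpha^2<a^2<1/(\Lambda\beta^2)$, and put $A_t=a/\sqrt t$.

*Step 1: the control is nearly the derivative of a small function.* Let
$$
F(s,\rho)=\partial_s\langle e^{-isH}\xi,\rho\,e^{-isH}\xi\rangle .
$$
We have $F(0,\bar\rho)=0$ and $\partial_sF(0,\bar\rho)=-2\alpha^2$. The equation $F(\varphi(\rho),\rho)=0$ thus defines a smooth function $\varphi$ near $\bar\rho$, with $\varphi(\bar\rho)=0$. For small $s$,
$$
\varphi(e^{-isH}\rho\,e^{isH})=\varphi(\rho)+s,\qquad \varphi(\rho)=\frac{F(0,\rho)}{2\alpha^2}+\varphi_2(\rho),
$$
where $\varphi_2$ and its derivative vanish at $\bar\rho$.

Because $H\xi\in K$, the linear form $F(0,\rho)$ depends only on $P\rho P$, and $|F(0,\rho)|\le2\alpha\sqrt{1-X}$. Also $P\mathcal L_0(\rho)P=0$ and $PG(\rho)P=O(1-X)$. Finally, $\rho-\bar\rho$, $\mathcal L_0(\rho)$ and $G(\rho)$ are all $O(\sqrt{1-X})$. Consequently,
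$$
|\varphi(\rho)|\le\frac{\sqrt{1-X}}\alpha+O(1-X),\qquad d\varphi(\rho_t)=u\,dt+\mathcal O(1-X).
$$

Define $\phi$ and $\epsilon$ by
$$
\dot\phi=u-\epsilon,\qquad \epsilon=\phi-\varphi(\rho),\qquad \epsilon_{t_1}=0 .
$$
Then $d\epsilon=-\epsilon\,dt+\mathcal O(1/t)$. Thus $e^t\epsilon_t$ is the sum of a term $O(e^t/t)$ and a martingale with bracket $O(e^{2t}/t^2)$. The law of the iterated logarithm for continuous martingales [18] gives $\epsilon_t=O(t^{-1}\sqrt{\log t})$ a.s. on $E_0$. Hence, for every large $t_2$, with probability at least $\mathbb P(E_0)/2$,
$$
1-X_t<c/t,\qquad|\phi_t|<A_t,\qquad|\epsilon_t|<A_t^{3/2}\qquad\text{for all }t\ge t_2. \tag{15}
$$

*Step 2: reduction to a linear equation.* Let $R$ be the vector field in (7) for $u=1$, let $\mathcal R_s$ be its local flow, and put $h=R(0)$, so that $|h|=\beta$. Start (7) at time $t_2$ from $\mathcal R_{\phi_{t_2}}(0)$, and define
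$$
w=\mathcal R_{-\phi}(z),\qquad b=w+\phi h,\qquad D=A+|w| .
$$
Stop when one of the inequalities in (15) fails or when $|w|=1/2$. For large $t_2$, we have $|z|<1$, $D\le1$ and $z=b+O(AD)$ until then.

A flow preserves its own vector field. Hence, in Itô's formula for $w$, the terms containing $u$ and $\dot\phi$ add up to $\epsilon R(w)\,dt$. The first derivative of $\mathcal R_{-\phi}$ is $\mathrm{id}+O(A)$, its second derivative is $O(A)$, and $dY=dW+O(A^2)\,dt$. We obtain
$$
dw=b\,(-\Gamma\,dt+\sqrt\eta\,dW)+\mathcal O(A^{1/2}D), \tag{16}
$$
with constants that do not depend on the size of $u$.

Choose $p\in(2,5/2]$ with $p<1+1/\eta$. For large $t_2$, Lemma 3.2 applies with $f=CA$, and $\int_{t_2}^\infty A^pdt\to0$ as $t_2\to\infty$. We can therefore fix $t_2$ and an event $E_1$ of positive probability on which no stopping occurs and $\int_{t_2}^\infty D^pdt<\infty$. On $E_1$, Lemma 3.1 gives
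$$
\log(1-X_t)\ge-(1-\eta)\int_{t_2}^t|b|^2ds-O(1). \tag{17}
$$
From now on we work on $E_1$, and $O(1)$ terms may be random.

*Step 3: the sharp estimate.* Write $x=x_1+ix_2=\langle h,w\rangle/\beta^2$, so that $\beta|x+\phi|\le|b|$. We write $f_1\doteq f_2$ if $\int_{t_2}^t(f_1-f_2)\,ds$ is bounded in $t$.

Apply Itô's formula and (16) to the three functions
$$
|w|^2,\qquad x_2^2,\qquad 2A^2g(x_1/A).
$$
They are bounded, with gradients $O(D)$, bounded Hessians and time derivatives $O(D^3)$. The error in (16) therefore contributes an integrable drift $O(D^{5/2})$. The martingale parts converge, since their integrands are $O(D^2)$. With $g'$ and $g''$ evaluated at $x_1/A$, we get
$$
(1-\eta)|b|^2\doteq2\beta^2\phi\,\mathrm{Re}\big(\Gamma(x+\phi)\big)=\beta^2\phi\,(x_1+\phi-2\nu x_2), \tag{18}
$$
$$
(1-\eta)x_2^2\doteq-2\nu x_2(x_1+\phi), \tag{19}
$$
$$
0\doteq-Ag'\,(x_1+\phi-2\nu x_2)+\eta g''\,(x_1+\phi)^2. \tag{20}
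$$

Let $\|\cdot\|$ be the norm of $L^2(t_2,t)$, so that $\|A\|^2=a^2\log(t/t_2)$. By Cauchy–Schwarz, (18) and (19) give in turn
$$
\|b\|\le\frac{2|\Gamma|\beta}{1-\eta}\|A\|+O(1),\qquad \|x_2\|\le\frac{4|\nu||\Gamma|}{(1-\eta)^2}\|A\|+O(1).
$$
Now add $\beta^2$ times (20) to (18). Lemma 5.1 and the bound $|\phi-Ag'|\le2A$ yield
$$
(1-\eta)\|b\|^2\le\beta^2\big((1+\eta)\|A\|^2+4|\nu|\,\|A\|\,\|x_2\|\big)+O(1)\le\big(\Lambda\beta^2a^2+o(1)\big)\log t,
$$
because $\Lambda=1+\eta+16\nu^2|\Gamma|/(1-\eta)^2$. Since $\Lambda\beta^2a^2<1$, inequality (17) contradicts $1-X_t<c/t$. ∎

**Remark 5.3.** The necessity part of Theorem 4.7 uses only almost sure convergence from every initial state. Hence, for $m=1$ and $\eta<1$, no choice of $H_1$ and of a bounded feedback makes $\bar\rho$ almost surely exponentially stable.

## 6 Examples

Throughout this section $\xi=\Psi_+$ and $\zeta=\Psi_-$.

**One local control.** For real $k\ne0$, take
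$$
H_1=\sigma_z\otimes\mathbb 1+k\,(\sigma_x\otimes\mathbb 1-\mathbb 1\otimes\sigma_x).
$$
Then $H_1\Psi_+=\Psi_-$, $H_1\Psi_-=\Psi_+-2k\Phi_-$ and $H_1\Phi_-=\Phi_+-2k\Psi_-$. Thus (14) holds with $\alpha=1$ and $\beta=2|k|$. For $\omega=0$, the optimal constant is $1/(16M(1+\eta)k^2)$.

**The two controls of [1].** The one-channel design there uses
$$
H_1=\sigma_z\otimes\sigma_y-3(\mathbb 1\otimes\sigma_y),\qquad H_2=-\sigma_y\otimes\sigma_z-3(\sigma_y\otimes\mathbb 1).
$$
Their sum annihilates $\Psi_+$ and moves $\Psi_-$ out of $K$, so (C1) holds.

**Generic controls.** Condition (C1) says that the real-linear map $u\mapsto QH(u)\xi\in\mathbb R^4$ has smaller rank than $u\mapsto QH(u)P\in\mathbb R^8$. On an open dense set of families $(H_1,\dots,H_m)$, both maps have maximal rank and (C2) holds. On this set, $\bar\rho$ is stabilizable by bounded feedback if and only if $m\ge5$. In particular, arbitrarily small perturbations of the preceding pair destroy almost sure stabilizability.

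**Perfect detection.** The hypothesis $\eta<1$ cannot be dropped from Theorem 4.2.

**Proposition 6.1.** *Let $\eta=1$, $\omega=0$, $m=1$ and $H_1=\frac12(\sigma_x\otimes\mathbb 1+\mathbb 1\otimes\sigma_x)$, so that (C1) fails. There are $\rho_0>0$ and a bounded feedback for which $\mathbb P(\rho_t\to\bar\rho)>0$.*

*Proof.* The operator $H_1$ exchanges $\xi$ and $\chi=\Phi_+$, and annihilates $\Psi_-$ and $\Phi_-$. Take $\rho_0=\frac12\rho'+\frac14(\Psi_-\Psi_-^*+\Phi_-\Phi_-^*)$, where $\rho'$ is a state on $\mathrm{span}(\xi,\chi)$. If $\Sigma'$ solves (3) from $\rho'$, then
$$
\Sigma_t=\tfrac12\Sigma'_t+\tfrac14\big(\Psi_-\Psi_-^*+e^{2Y_t-2t}\,\Phi_-\Phi_-^*\big).
$$
By (4), $\mathbb P\ge\frac12\mathbb P'$, where $\mathbb P'$ is the law associated with $\Sigma'$. Under $\mathbb P'$ we have $dY=dW'+2q'dt$, with $W'$ a Wiener process and $q'=\mathrm{Tr}(Q\Sigma')/\mathrm{Tr}\,\Sigma'$.

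Put
$$
x=\frac{i\langle\chi,\Sigma'\xi\rangle}{\langle\xi,\Sigma'\xi\rangle},\qquad y=\frac{\langle\chi,\Sigma'\chi\rangle}{\langle\xi,\Sigma'\xi\rangle}-x^2,\qquad A_t=(t+t_0)^{-1/4}.
$$
Choose $\rho'$ with $x_0=A_0$ and $y_0>0$ small, so that $\rho_0>0$. Then $x$ remains real and
$$
dx=u(1+x^2-y)\,dt+x\,(-\tfrac12dt+dY),\qquad dy=4uxy\,dt+2y\,dY .
$$
Let $\epsilon=x/A-1$. Use $u=-\epsilon$ until $|\epsilon|=1/2$ or $y=1/10$, and $u=0$ afterwards.

Take $t_0$ large. Before stopping, the $\mathbb P'$-drift of $\epsilon^{12}$ is at most $-6\epsilon^{12}/A+C\epsilon^{10}\le C'A^5$, and $\int_0^\infty A^5dt=4t_0^{-1/4}$. Also, $\log y$ has drift at most $-1$ and diffusion coefficient $2$. For large $t_0$ and small $y_0$, there is thus a positive probability that stopping never occurs.

On that event $x,y\to0$, so $\Sigma'/\mathrm{Tr}\,\Sigma'\to\bar\rho$ and $Y_t/t\to0$. Moreover $q'\ge A^2/8$, so $\int_0^\infty q'^2dt=\infty$ and
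$$
\log\mathrm{Tr}\,\Sigma_t'=2\int_0^tq'dW'+2\int_0^tq'^2ds\to\infty .
$$
The other part of $\Sigma_t$ stays bounded, and therefore $\rho_t\to\bar\rho$. ∎

## 7 Conclusion and future works

For system (1) with an imperfect detector, we have characterized the control Hamiltonians that allow a Bell state to be almost surely stabilized by bounded feedback. A single local control can be enough. With one control, the optimal decay of the squared distance from a full-rank state is of order $1/t$, and the constant is known exactly when $\omega=0$.

Three questions remain open here: the exact constant for $\omega\ne0$, the criterion for $\eta=1$, and whether one control can stabilize the target through a continuous function of the current state alone.
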